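\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newcommand{\id}{\mathrm d}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{The slow manifold of accelerated gradient flows:\\ a proof by convexity in time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Farazmand deduced from Fenichel's theory that a strongly damped accelerated gradient flow has an exponentially attracting invariant graph, and computed its expansion to all orders. We give a short, elementary proof. The distance between two trajectories, multiplied by $e^{\mu t/2}$ where $\mu$ is the damping, is a convex function of time. This fact yields both the graph property and the attraction, with an explicit damping threshold. The expansion follows from an exact identity for its remainders. We also show by examples that two regularity assertions in the original statement need correction, and we prove the corrected statement in full.
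\end{abstract}

\section{Introduction}
Let $f$ be a convex function that is to be minimized over a compact convex set $\X\subset\R^n$. Wibisono et al.~\cite{wibisono} described accelerated gradient methods for this problem as discretizations of an Euler--Lagrange equation. In the Euclidean setting, with constant coefficients $\mu,\eta>0$, this is the heavy ball equation of Polyak~\cite{polyak},
\begin{equation}\label{eq:EL}
\ddot x+\mu\dot x+\eta\nabla f(x)=0.
\end{equation}
(In the notation of~\cite{wibisono}, $\mu=e^{\alpha_t}-\dot\alpha_t$ and $\eta=e^{2\alpha_t+\beta_t}$.)

The main theorem of Farazmand~\cite[Theorem~1]{farazmand} concerns large $\mu$. It says that the trajectories of~\eqref{eq:EL} approach an invariant graph $\dot x=w(x)$ at an exponential rate, and it expands $w$ in powers of $\epsilon=\mu^{-1}$. The proof there takes the existence of the graph, its attractivity and the validity of the expansion from Fenichel's theory~\cite{fenichel}, and then identifies the coefficients. Results of the same kind for the discrete iterations are due to Kovachki and Stuart~\cite{kovachki} and to Cattaneo and Shigida~\cite{cattaneo}.

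The most direct earlier route that we know is the Lyapunov--Perron method. It constructs the manifold by a contraction in a function space, and attraction is then a separate argument. See~\cite{sakamoto,doorakkers} for slow--fast systems and~\cite{mora,chepyzhov} for damped wave equations. Two other lines of work are close to ours. For scalar equations of pendulum type, Levi~\cite{levi} and Qian et al.~\cite{qian} found an attracting curve under the classical overdamping condition, which is also our condition, and Martins~\cite{martins} showed that their bounds are optimal. More recently, Arnaud et al.~\cite{arnaud} used weak KAM theory to show that the attractor of a damped Tonelli system on a torus is a Lipschitz graph if there are no conjugate points.

Here we work only with individual trajectories and pairs of trajectories. The proof needs no invariant manifold theorem, no fixed point in a function space, and no derivative of $w$ with respect to $x$ or $\epsilon$. Its ingredients are classical. Describing a slow manifold by bounded solutions is standard~\cite{sakamoto}, as is reaching it through finite-time problems~\cite{mps}. The convexity of $|u|$ when $\langle u,\ddot u\rangle\ge0$ is familiar from Jacobi fields in nonpositive curvature, and its version for $|u|^2$ from two-point boundary value problems~\cite[Chapter~XII]{hartman}. What we contribute is the short argument assembled from them, in particular Steps~3 and~4 below, together with the counterexamples.

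Section~\ref{sec:main} states and proves the theorem. The examples of Section~\ref{sec:examples} show that its hypotheses are needed, and Section~\ref{sec:conc} concludes. The appendix treats higher smoothness of the manifold, which the theorem neither asserts nor uses.

\section{Multiscale analysis}\label{sec:main}
\subsection{Euclidean case}
As usual, a smoothness assumption on $\X$ is understood to hold on an open neighborhood of $\X$. Let $f\in C^{r+1}(\X)$. Fix a smooth cutoff $\chi$ that has compact support in this neighborhood and equals $1$ near $\X$. We put $F=-\eta\chi\nabla f$ and study
\begin{equation}\label{eq:F}
\ddot x+\mu\dot x=F(x),\qquad x\in\R^n.
\end{equation}
This is equation~\eqref{eq:EL} over $\X$. Hence all conclusions apply to a trajectory of~\eqref{eq:EL} for as long as it stays in the domain $\X$ of the problem.

Define $a_0,\dots,a_r:\R^n\to\R^n$ by
\begin{equation}\label{eq:ak}
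a_0=F,\qquad a_m=-\sum_{i+j=m-1}\nabla a_j\,a_i .
\end{equation}
On $\X$, this is the recursion of~\cite{farazmand}, where $a_m$ is called $g_{2m+1}$ and $g_{2m}=0$. Each $a_m$ is a polynomial in the derivatives of $F$ of order at most $m$. It is therefore of class $C^{r-m}$, and its derivatives of orders $0,\dots,r-m$ are bounded and uniformly continuous.

\begin{thm}\label{thm:main}
Let $f\in C^{r+1}(\X)$ with $r\ge0$. If $r=0$, assume that $\nabla f$ is Lipschitz. Let $M=\sup|F|$, let $L>0$ be a Lipschitz constant of $F$, and set $\mu_0=2\sqrt L$. For every $\mu=\epsilon^{-1}>\mu_0$ there is a Lipschitz map $w:\R^n\to\R^n$ with the following properties.
\begin{enumerate}[(i)]
\item Its graph $\mathcal M_\epsilon$, an $n$-dimensional manifold embedded in the phase space $\R^{2n}$, is invariant under~\eqref{eq:F}. Every trajectory satisfies
\begin{equation}\label{eq:attract}
|\dot x(t)-w(x(t))|\le\bigl(|\dot x(0)|+2\epsilon M\bigr)e^{-\mu t/2},\qquad t>0.
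\end{equation}
\item The flow on $\mathcal M_\epsilon$ is
\begin{equation}\label{eq:reduced}
\dot x=w(x)=\sum_{k=0}^r\epsilon^{2k+1}a_k(x)+R_\epsilon(x),
\end{equation}
where $\sup|R_\epsilon|=o(\epsilon^{2r+1})$ as $\epsilon\to0$. If the derivatives of $f$ of order $r+1$ are Lipschitz, for instance if $f\in C^{r+2}(\X)$, then $\sup|R_\epsilon|=\mathcal O(\epsilon^{2r+3})$.
\end{enumerate}
\end{thm}

\begin{rem}
The two Lipschitz assumptions on the derivatives of $f$ are absent from the statement in~\cite{farazmand}, but that statement is false without them. For a convex $f\in C^1$ there may be no attracting invariant graph for any $\mu$ (Section~\ref{sec:osc}). For each $r\ge1$ there is a convex $f\in C^{r+1}$ for which no invariant graph has the remainder $\mathcal O(\epsilon^{2r+3})$ on $\X$ (Section~\ref{sec:rem}). No other hypothesis has been added, and the convexity of $f$ is not needed.
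\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $F$ is Lipschitz, trajectories exist for all $t\in\R$ and depend continuously on their initial data. Variation of constants gives
\begin{equation}\label{eq:speed}
|\dot x(t)|\le e^{-\mu(t-s)}|\dot x(s)|+\epsilon M,\qquad s\le t.
\end{equation}
Call a trajectory \emph{slow} if its velocity is bounded on $\R$. Letting $s\to-\infty$ shows that its speed is then at most $\epsilon M$. We define
\[
\mathcal M_\epsilon=\{(x(0),\dot x(0)):\ x\text{ is a slow trajectory}\}.
\]
This set is invariant, because a time shift of a slow trajectory is slow.

We use two facts from calculus. First, if a $C^1$ curve $z$ and its derivative are bounded, integration by parts gives
\begin{equation}\label{eq:average}
z(t)=\int_0^\infty e^{-\sigma}\,(z+\epsilon\dot z)(t-\epsilon\sigma)\,\id\sigma .
\end{equation}
Second, for any two trajectories $x$ and $y$,
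\begin{equation}\label{eq:convex}
\rho(t)=e^{\mu t/2}|x(t)-y(t)|\quad\text{is a convex function of }t.
\end{equation}
Indeed, $u=e^{\mu t/2}(x-y)$ satisfies $\ddot u=\frac{\mu^2}{4}u+e^{\mu t/2}(F(x)-F(y))$, so that $\langle u,\ddot u\rangle\ge(\frac{\mu^2}{4}-L)|u|^2\ge0$. For $\delta>0$, the function $q=(\delta+|u|^2)^{1/2}$ has $|\dot q|\le|\dot u|$, and hence $q\ddot q=\langle u,\ddot u\rangle+|\dot u|^2-\dot q^2\ge0$. Letting $\delta\to0$ proves~\eqref{eq:convex}.

\medskip\noindent\emph{Step 1: $\mathcal M_\epsilon$ is a Lipschitz graph.}
If $x$ and $y$ are slow, then $|x-y|$ grows at most linearly, so $\rho(t)\to0$ as $t\to-\infty$. Being convex, $\rho$ is then nondecreasing. Thus $|x-y|(-\epsilon\sigma)\le e^{\sigma/2}|x(0)-y(0)|$ for $\sigma\ge0$, and~\eqref{eq:average} with $z=\dot x-\dot y$ gives
\[
|\dot x(0)-\dot y(0)|\le\epsilon L\int_0^\infty e^{-\sigma}|x-y|(-\epsilon\sigma)\,\id\sigma\le2\epsilon L\,|x(0)-y(0)|.
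\]
So $\mathcal M_\epsilon$ is the graph of a $2\epsilon L$-Lipschitz map $w$ on a subset of $\R^n$.

\medskip\noindent\emph{Step 2: $w$ is defined everywhere.}
Fix $\xi\in\R^n$ and $m\in\mathbb N$. Release a trajectory from rest at the point $p$ at time $-m$, and let $\Psi(p)$ be its position at time $0$. By~\eqref{eq:speed}, its speed is at most $\epsilon M$ on $[-m,\infty)$. The continuous map $p\mapsto\xi+p-\Psi(p)$ therefore takes values in the closed ball of radius $m\epsilon M$ about $\xi$. A continuous self-map of a closed ball has a fixed point (Brouwer), so $\Psi(p)=\xi$ for some $p$. This gives a trajectory $x_m$ with $x_m(0)=\xi$ and $|\dot x_m|\le\epsilon M$ on $[-m,\infty)$. Let $v$ be a limit point of the bounded sequence $\dot x_m(0)$. By continuous dependence, the trajectory through $(\xi,v)$ is slow.

\medskip\noindent\emph{Step 3: Attraction.}
Given any trajectory $x$ and $T>0$, let $y$ be the slow trajectory with $y(T)=x(T)$, so that $\dot y(T)=w(x(T))$. Since $\rho(T)=0$, convexity gives $\rho(t)/(T-t)\le\rho(0)/T$ for $0\le t<T$. Letting $t\to T$ and using~\eqref{eq:speed}, we get
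\[
e^{\mu T/2}|\dot x(T)-\dot y(T)|\le\frac{|x(0)-y(0)|}{T}\le\max_{[0,T]}|\dot x-\dot y|\le|\dot x(0)|+2\epsilon M .
\]
This proves (i).

\medskip\noindent\emph{Step 4: Expansion.}
Let $x$ be the slow trajectory with $x(0)=\xi$. For $0\le k\le r$, define the bounded $C^1$ curve $z_k$ by
\begin{equation}\label{eq:zk}
\dot x=\sum_{i<k}\epsilon^{2i+1}a_i(x)+\epsilon^{2k+1}z_k .
\end{equation}
Substitution into~\eqref{eq:F} gives
\[
\epsilon^{2k}(z_k+\epsilon\dot z_k)=a_0-\sum_{i<k}\epsilon^{2i}a_i-\sum_{j<k}\epsilon^{2j+1}\nabla a_j\,\dot x .
\]
In the $j$-th term of the last sum, replace $\dot x$ using~\eqref{eq:zk} with index $k-j$. By~\eqref{eq:ak}, we have $-\sum_{i+j<k}\epsilon^{2(i+j+1)}\nabla a_j\,a_i=\sum_{m=1}^k\epsilon^{2m}a_m$. The lower powers of $\epsilon$ cancel, leaving
\begin{equation}\label{eq:exact}
z_k+\epsilon\dot z_k=a_k(x)-\epsilon^2\sum_{j<k}\nabla a_j(x)\,z_{k-j}.
\end{equation}
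Write $\|\cdot\|$ for the supremum norm. Since $\epsilon^2L<\frac14$, equations~\eqref{eq:average} and~\eqref{eq:exact} yield
\[
\|z_k\|\le\|a_k\|+\tfrac14\|z_k\|+\epsilon^2\sum_{0<j<k}\|\nabla a_j\|\,\|z_{k-j}\| .
\]
By induction on $k$, each $\|z_k\|$ is bounded independently of $\xi$ and of $\epsilon<\mu_0^{-1}$. The same two equations with $k=r$ now give, uniformly in $\xi$,
\begin{equation}\label{eq:R}
\frac{R_\epsilon(\xi)}{\epsilon^{2r+1}}=z_r(0)-a_r(\xi)
=\int_0^\infty e^{-\sigma}\bigl[a_r(x(-\epsilon\sigma))-a_r(\xi)\bigr]\id\sigma+\mathcal O(\epsilon^2).
\end{equation}
Here $|x(-\epsilon\sigma)-\xi|\le\epsilon^2M\sigma$. As $a_r$ is bounded and uniformly continuous, the integral tends to zero uniformly in $\xi$. If the derivatives of $f$ of order $r+1$ are Lipschitz, then so is $a_r$, and the integral is $\mathcal O(\epsilon^2)$. This proves (ii).
\end{proof}

\begin{rem}
For $f\in C^2$, even Brouwer's theorem can be avoided. Two trajectories released from rest at $p\ne p'$ have $\dot\rho(-m)>0$, so~\eqref{eq:convex} gives $|\Psi(p)-\Psi(p')|\ge e^{-\mu m/2}|p-p'|$. Hence $\nabla\Psi$ is invertible everywhere. The function $|\Psi(p)-\xi|^2$ tends to infinity with $|p|$, so it has a minimizer, and the vanishing of its gradient there means $\Psi(p)=\xi$.
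\end{rem}

\begin{rem}\label{rem:mu0}
An estimate of $\mu_0$ is asked for in~\cite[Remark~5]{farazmand}. For $r\ge1$, any number larger than $2\sqrt{\eta\Lambda}$ will do, where $\Lambda=\max_\X\|\nabla^2f\|$. To see this, let $\pi$ be the nearest-point projection onto the closed $2\delta$-neighborhood of $\X$, convolved with an even mollifier of radius $\delta$. The map $\pi$ is $1$-Lipschitz, equals the identity near $\X$, takes values in that neighborhood, and has bounded derivatives of all orders. For small $\delta$, the field $F=-\eta(\nabla f)\circ\pi$ can therefore replace $-\eta\chi\nabla f$ in the proof. Its Lipschitz constant is at most $\eta\Lambda+o(1)$ as $\delta\to0$.
\end{rem}

The proof in~\cite{farazmand} also quotes from Fenichel's theory that the graph is of class $C^r$. This is not part of the theorem, but we include it for completeness.

\begin{prop}\label{prop:smooth}
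If $f\in C^{r+1}(\X)$ with $r\ge1$, and $\mu>r+L$, then $w$ is of class $C^r$.
\end{prop}
\begin{proof}
The argument is given in Appendix~\ref{app:smooth}.
\end{proof}

\subsection{Non-Euclidean case}
For the distance-generating function $\frac12\langle x,Hx\rangle$, with $H$ symmetric and positive definite, $\nabla f$ is replaced by $H^{-1}\nabla f$ in~\eqref{eq:EL}. We never used that the force is a gradient. Theorem~\ref{thm:main} and its proof thus hold unchanged with $F=-\eta\chi H^{-1}\nabla f$. This gives~\cite[Theorem~3]{farazmand}, with the same two corrections.

\section{Examples}\label{sec:examples}
Throughout this section $n=1$, $\eta=1$ and $\X=[-2,2]$, and $f$ is convex with the unique minimum $f(0)=0$. We call a graph over $\X$ invariant if trajectories that start on it remain on it while their position is in $\X$.

\subsection{Oscillation near the minimum}\label{sec:osc}
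Suppose that $f'(x)/x\ge\mu^2/4+c^2$ for some $c>0$ and all small $x>0$. Then no continuous graph over $\X$ is both invariant and attracting.

Indeed, such a graph must contain the equilibrium $(0,0)$. Start a trajectory on the graph at a small $x(0)>0$. Its energy $E=f(x)+\frac12\dot x^2$ is small and satisfies $-2\mu E\le\dot E\le0$. So the trajectory stays near $(0,0)$ and never reaches it. Since it lies on the graph, $x(t)>0$ for all $t\ge0$. Then $u=e^{\mu t/2}x$ is positive and $\ddot u+c^2u\le0$, which contradicts
\[
\int_0^{\pi/c}(\ddot u+c^2u)\sin(ct)\,\id t=c\,\bigl(u(0)+u(\pi/c)\bigr)>0 .
\]

For $f=\frac12\Lambda x^2$, this applies whenever $\mu<2\sqrt\Lambda$, so the constant in Remark~\ref{rem:mu0} is optimal. For the $C^1$ function $f=|x|^{3/2}$, it applies to every $\mu$. Hence the Lipschitz assumption for $r=0$ cannot be dropped.

\subsection{Size of the remainder}\label{sec:rem}
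Let $r\ge1$ and $f(x)=\frac12x^2+(x-1)_+^{r+3/2}$, which is of class $C^{r+1}$. By induction from~\eqref{eq:ak}, $a_r$ equals $(-F)^rF^{(r)}$ plus a polynomial in $F,\dots,F^{(r-1)}$. Since $F(1)=-1$, there is $c>0$ such that
\[
a_r(x)-a_r(1)=-c\,(x-1)_+^{1/2}+\mathcal O(|x-1|),\qquad x\in\R.
\]
We have $w=\epsilon F+\mathcal O(\epsilon^3)$, so the slow trajectory with $x(0)=1$ satisfies $\epsilon^{-2}(x(-\epsilon\sigma)-1)\to\sigma$ as $\epsilon\to0$. Dominated convergence in~\eqref{eq:R} gives
\begin{equation}\label{eq:counter}
\epsilon^{-2r-2}R_\epsilon(1)\longrightarrow-c\int_0^\infty e^{-\sigma}\sigma^{1/2}\,\id\sigma\ne0 .
\end{equation}
Thus the remainder is not $\mathcal O(\epsilon^{2r+3})$.

No other choice of manifold helps. Suppose that invariant graphs $\tilde w$ over $\X$ satisfied~\eqref{eq:reduced} with a uniform remainder $\mathcal O(\epsilon^{2r+3})$. For small $\epsilon$, we would have $-2\epsilon M\le\tilde w\le-\epsilon/2$ on $[1,\frac32]$. The trajectory starting at $(\frac32,\tilde w(\frac32))$ would then reach $x=1$ at a time $T\ge1/(4\epsilon M)$. By~\eqref{eq:attract},
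\[
|\tilde w(1)-w(1)|\le4\epsilon M\,e^{-1/(8M\epsilon^2)},
\]
which contradicts~\eqref{eq:counter}.

\section{Conclusions}\label{sec:conc}
For $\mu>2\sqrt L$, the slow manifold consists of the trajectories with bounded velocity. It is a graph because a convex function that vanishes at $-\infty$ is nondecreasing. It is attracting because a convex function lies below its chords. Its expansion comes from the identity~\eqref{eq:exact} along a single trajectory, which also shows how the remainder depends on the regularity of $f$. We have treated constant coefficients only; the non-autonomous Nesterov flow is the subject of a separate theorem in~\cite{farazmand}.

\appendix
\section{Proof of Proposition~\ref{prop:smooth}}\label{app:smooth}
We use the standard method of difference quotients in weighted norms. Note that $\mu>r+L\ge\mu_0$. For $1\le k\le r$, put $\|p\|_k=\sup_{t\le0}e^{kt}|p(t)|$. Suppose that $\|\dot p\|_k<\infty$ and that, for $t\le0$,
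\begin{equation}\label{eq:lin}
\ddot p+\mu\dot p=A(t)p+b(t),\qquad |A(t)|\le L,\quad\|b\|_k<\infty .
\end{equation}
Integration from $0$ gives $\|p\|_k\le|p(0)|+\|\dot p\|_k$. Variation of constants from $-\infty$ gives $(\mu-k)\|\dot p\|_k\le L\|p\|_k+\|b\|_k$. Therefore
\begin{equation}\label{eq:apriori}
(\mu-k-L)\|\dot p\|_k\le L|p(0)|+\|b\|_k .
\end{equation}
In particular, such a solution is determined by $A$, $b$ and $p(0)$.

Let $x(t,\xi)$ be the trajectory through $(\xi,w(\xi))$, and let $\partial$ denote derivatives in $\xi$. If $w\in C^k$ with $k\le r$, then $(x,\dot x)$ is $C^k$ in $\xi$, by differentiable dependence on initial data. We prove by induction on $k\le r$ that $w\in C^k$, and that $\|\partial^\beta x\|_{|\beta|}$ and $\|\partial^\beta\dot x\|_{|\beta|}$ are bounded uniformly in $\xi$ for $1\le|\beta|\le k$. The case $k=0$ is the continuity of $w$.

Assume the claim for $k-1$. Fix $|\alpha|=k-1$ and a coordinate vector $\mathbf e$, and let $\Delta_h$ be the difference quotient in $\xi$ with increment $h\mathbf e$. The curve $p=\Delta_h\partial^\alpha x$ has $\|\dot p\|_k<\infty$ and $\dot p(0)=\Delta_h\partial^\alpha w(\xi)$. It solves~\eqref{eq:lin} with the following data.
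\begin{itemize}
\item If $k=1$, then $p(0)=\mathbf e$, $b=0$, and $A$ is the mean of $\nabla F$ over the segment from $x(t,\xi)$ to $x(t,\xi+h\mathbf e)$.
\item If $k\ge2$, write $\partial^\alpha[F(x)]=\nabla F(x)\partial^\alpha x+Q$. Here $Q$ is a sum of terms $\nabla^jF(x)[\partial^{\beta_1}x,\dots,\partial^{\beta_j}x]$ with $j\ge2$, $\beta_i\neq0$ and $\sum\beta_i=\alpha$. Then $p(0)=0$, $A=\nabla F(x(t,\xi+h\mathbf e))$ and $b=\Delta_h[\nabla F(x)]\,\partial^\alpha x+\Delta_hQ$. By the induction hypothesis, $\nabla F(x)$ and $Q$ are $C^1$ in $\xi$, with derivatives $\mathcal O(e^{-t})$ and $\mathcal O(e^{-kt})$ respectively.
\end{itemize}
In both cases $\|b\|_k$ is bounded uniformly in $(\xi,h)$, and $A$ and $b$ extend to continuous functions of $(t,\xi,h)$ at $h=0$. By~\eqref{eq:apriori}, $\|\dot p\|_k$ and $\|p\|_k$ are uniformly bounded.

Let $(\xi,h)\to(\xi_0,0)$ along a sequence for which $\dot p(0)$ converges. By continuous dependence, $p$ converges to a solution of~\eqref{eq:lin} with the data at $(\xi_0,0)$ and with $\|\dot p\|_k<\infty$. There is only one such solution. Hence the bounded quantity $\Delta_h\partial^\alpha w(\xi)$ has a limit as $(\xi,h)\to(\xi_0,0)$, for every $\xi_0$. It follows that $\partial_{\mathbf e}\partial^\alpha w$ exists and is continuous. The uniform bounds pass to the limit, which completes the induction.\qed

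\end{document}
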